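\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumitem}
\usepackage[margin=2.3cm,nohead]{geometry}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{The self-adaptive double inertial projection and contraction method
has superpolynomial complexity in the Lipschitz constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The double inertial projection--contraction method of Uddin, Alshahrani and Ansari solves monotone variational inclusions without knowing the Lipschitz constant $L$. We determine what this costs in the worst case. Fix admissible parameters, and take two equal starting points within distance one of a solution. If the stepsizes may not increase, then the number of iterations needed to reach a residual $\varepsilon\in(0,1]$ is $\varepsilon^{-2}\exp\big((1+o(1))\log^2L/\log(1/\mu)\big)$ as $L\to\infty$, where $\mu$ is the constant in the stepsize rule. If they may increase by amounts proportional to $(n+1)^{-p}$ with $p>1$, it is $\varepsilon^{-2}\exp(\Theta(L^{1/p}))$. Both results follow from upper and lower bounds that hold for every nonincreasing summable sequence of increments. The hard instances lie in $\R^4$, and the growth is already superpolynomial for smooth convex minimization in the plane. Replacing the contraction coefficient by its positive part reduces the count to $O(\varepsilon^{-2})+o(L)$.
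\end{abstract}

\section{Introduction}

Convex minimization, saddle point problems and variational inequalities can all be written as inclusions for a sum of two monotone operators. Let $\mathscr H$ be a real Hilbert space, let $A\colon\mathscr H\to2^{\mathscr H}$ be maximal monotone, and let $B\colon\mathscr H\to\mathscr H$ be monotone and $L$-Lipschitz continuous. The \emph{variational inclusion problem} asks for $x\in\mathscr H$ with
\begin{equation}\label{vip}
0\in A(x)+B(x).
\end{equation}
We write $\Omega$ for its solution set and $J^A_\lambda=(I+\lambda A)^{-1}$ for the resolvent of $A$.

Tseng's method \cite{Tseng} solves \eqref{vip} by correcting a forward--backward step. The projection--contraction method, which goes back to He \cite{He} and Solodov and Tseng \cite{ST} and was studied for \eqref{vip} by Zhang and Wang \cite{ZW}, also optimizes the length of the correction. From a point $w_n$ it computes
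\begin{equation}\label{pc}
\begin{aligned}
y_n&=J^A_{\lambda_n}(w_n-\lambda_nB(w_n)),&
d_n&=w_n-y_n-\lambda_n(B(w_n)-B(y_n)),\\
\eta_n&=\ip{w_n-y_n}{d_n}/\|d_n\|^2,&
u_n&=w_n-\gamma\eta_nd_n,
\end{aligned}
\end{equation}
where $\gamma\in(0,2)$, and $\eta_n=0$ if $d_n=0$. The classical analysis takes $\lambda_n<1/L$. Since $L$ is seldom known, many papers use instead the rule
\begin{equation}\label{rule}
\lambda_{n+1}=\min\left\{\frac{\mu\|w_n-y_n\|}{\|B(w_n)-B(y_n)\|},\ \lambda_n+\xi_n\right\}.
\end{equation}
Here $\mu\in(0,1)$, the increments $\xi_n\ge0$ are summable, and the fraction is read as $+\infty$ when $B(w_n)=B(y_n)$. See Yang and Liu \cite{YL} for $\xi_n\equiv0$ and Liu and Yang \cite{LY} for general increments.

Recently, Uddin, Alshahrani and Ansari \cite{UAA} combined \eqref{pc} and \eqref{rule} with two inertial steps. Besides weak, strong and $R$-linear convergence results, they obtain the estimate \cite[Theorem 10]{UAA}
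\begin{equation}\label{theirs}
\min_{N\le j\le n}\|w_j-y_j\|\le\Big(\frac{C}{n-N+1}\Big)^{1/2},\qquad n\ge N,
\end{equation}
and hence an iteration complexity $O(\varepsilon^{-2})$. The index $N$ is not specified, and $C$ depends on the position of the $N$th iterate. B\"ohm's estimate \cite{Bohm} for an extragradient method with the rule \eqref{rule} and $\xi_n\equiv0$ has the same form. One would like to improve \eqref{theirs} to a bound that is polynomial in $L$, as is available for the adaptive gradient method of Malitsky and Mishchenko \cite{MM}. We show that this is impossible, and we find the true growth for the usual choices of $\xi_n$.

The closest earlier lower bound that we know is due to Yang, Li, Fatkhullin and He \cite{YLFH}. They showed that untuned stochastic gradient descent with \emph{prescribed} decreasing steps pays a factor exponential in $L$, and that several adaptive methods avoid it. Recent counterexamples for splitting methods \cite{Shehu,STV} concern the admissible range of fixed parameters. To our knowledge, no superpolynomial lower bound was known for \eqref{rule}. The difficulty is that this rule shortens the stepsize immediately after each harmful step.

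Let $\mathcal N(L,\varepsilon)$ be the worst-case number of iterations before $\|w_n-y_n\|<\varepsilon$ in the first algorithm of \cite{UAA}, when $x_0=x_1$ lies within distance one of $\Omega$. The parameters of the algorithm are fixed, $\varepsilon\in(0,1]$, and $L\to\infty$. Our contributions are the following.
\begin{enumerate}
\item For every nonincreasing summable sequence $\{\xi_n\}$, we bound $\log(\varepsilon^2\mathcal N)$ from above and below in terms of one scalar recursion, $\sigma_{n+1}=\mu\sigma_n+\xi_n$ (Theorems~\ref{th:upper} and~\ref{th:lower}).

\item For $\xi_n\equiv0$ the bounds have the same leading term:
\[
\log(\varepsilon^2\mathcal N)\sim\frac{\log^2L}{\log(1/\mu)}.
\]
For $\xi_n$ proportional to $(n+1)^{-p}$ they give $\log(\varepsilon^2\mathcal N)=\Theta(L^{1/p})$. The increments used in the experiments of \cite{UAA} thus lead to $\mathcal N=\varepsilon^{-2}\exp(\Theta(L^{10/11}))$ (Corollary~\ref{cor}).

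\item The hard instances are explicit. They lie in $\R^4$, with $A$ skew-symmetric and $B$ the gradient of a convex function, and one instance serves for all admissible inertial parameters. With $A=0$ in $\R^2$, the square root of the lower bound still holds.

\item The superpolynomial factor is caused by the finitely many iterations with $\eta_n<0$. If $\eta_n$ is replaced by $\max\{\eta_n,0\}$, then $O(\varepsilon^{-2})+o(L)$ iterations suffice.
\end{enumerate}

Two standard tools enter the construction. We smooth a maximum of affine functions, as in the lower bounds of Guzm\'an and Nemirovski \cite{GN}. We obtain the factor $\varepsilon^{-2}$ from a slow rotation, as in \cite{GPDO,GY}. The new ingredient is a sequence of overshoots. Most of them multiply the norm of the iterate by a factor of order $L\lambda_n$, while the rule \eqref{rule} reduces $\lambda_n$ only by a factor close to $\mu$.

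Section~\ref{S:2} contains notation and three lemmas. Section~\ref{S:3} states the algorithm and proves the two bounds. Section~\ref{S:4} evaluates them for particular increments, and Section~\ref{S:5} lists what remains open.

\section{Preliminaries}\label{S:2}

We write $\log^+t=\max\{\log t,0\}$ and identify $\C$ with the Euclidean plane when convenient. The first lemma is a standard property of the Moreau envelope.

\begin{lemma}[{\cite[Propositions 12.30 and 16.44]{BC}}]\label{lem:env}
Let $h\colon\R^k\to\R$ be convex, let $L>0$, and put $f(x)=\min_p\{h(p)+\frac L2\|x-p\|^2\}$. Then $f$ is convex, $\nabla f$ is $L$-Lipschitz continuous, and $\nabla f(x)=g$ if and only if $g\in\partial h(x-g/L)$.
\end{lemma}

We apply it to a maximum $h$ of finitely many affine functions, called \emph{pieces}. If a piece with gradient $g$ attains the maximum at the \emph{shifted point} $x-g/L$, then $\nabla f(x)=g$.

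Throughout, $\mu\in(0,1)$ and $\lambda_1>0$ are fixed, and $\{\xi_n\}_{n\ge1}$ is nonnegative, nonincreasing and summable. We put $\Lambda=\lambda_1+\sum_{n\ge1}\xi_n$.

\begin{definition}\label{def:E}
Let $\xi_0=\lambda_1+\xi_1/(1-\mu)$, and define
\[
\sigma_n=\sum_{i=0}^{n-1}\xi_i\mu^{n-1-i},\qquad
E_-(L)=\sum_{n\ge1}\log^+(L\sigma_n),\qquad
E_+(L)=\sum_{n\ge1}\log(1+L\sigma_n).
\]
\end{definition}

The sequence $\{\sigma_n\}$ is summable and satisfies $\sigma_{n+1}=\mu\sigma_n+\xi_n$. By induction $\sigma_n\ge\xi_n/(1-\mu)$, so it is nonincreasing. Since $\sigma_n\ge\lambda_1\mu^{n-1}$, we also have
\begin{equation}\label{superlog}
E_-(L)/\log L\to\infty\qquad(L\to\infty).
\end{equation}

\begin{lemma}\label{lem:budget}
Let $K$ be a set of positive integers. Suppose that the positive numbers $\lambda_1,\lambda_2,\dots$ satisfy $\lambda_{n+1}\le\lambda_n+\xi_n$ for all $n$, and $\lambda_{n+1}\le\mu\lambda_n$ for $n\in K$. Then $\sum_{n\in K}\log(1+L\lambda_n)\le E_+(L)$ for all $L>0$.
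\end{lemma}

\begin{proof}
Let $p_j$ be the value of $\lambda_n$ at the $j$th element of $K$, with $p_j=0$ if there is no such element. For $i\ge0$ put $j(i)=1+|K\cap[1,i]|\le i+1$. Iterating the hypotheses gives $p_j\le\sum_{i:\,j(i)\le j}\xi_i\mu^{j-j(i)}$. Hence, for every $J\ge1$,
\[
\sum_{j\ge J}p_j\le\sum_{i\ge0}\frac{\xi_i\,\mu^{\max\{J-j(i),0\}}}{1-\mu}
\le\sum_{i\ge0}\frac{\xi_i\,\mu^{\max\{J-1-i,0\}}}{1-\mu}=\sum_{j\ge J}\sigma_j .
\]
The function $\varphi(t)=\log(1+Lt)$ is concave, so
$\sum_j(\varphi(p_j)-\varphi(\sigma_j))\le\sum_j\varphi'(\sigma_j)(p_j-\sigma_j)$.
The weights $\varphi'(\sigma_j)$ are positive, bounded and nondecreasing. Summation by parts therefore writes the last sum as a nonnegative combination of the tails $\sum_{j\ge J}(p_j-\sigma_j)\le0$.
\end{proof}

The next lemma shows that the iterates spend a long time on a slow rotation, even with inertia.

\begin{lemma}\label{lem:rot}
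Let $0<\phi\le1/100$. Consider complex sequences with $x_0=0\ne x_1$ and
\[
w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=x_n+b_n(x_n-x_{n-1})-a_n\chi_nw_n,
\]
where $\theta_n\in[0,1]$, $b_n\in[0,\frac13]$, $a_n\in[0,2]$, $|\chi_n|\le\phi$ and $|\re\chi_n|\le\phi^2$. Then $\frac12|x_1|\le|w_n|\le6|x_1|$ for $1\le n\le1/(240\phi^2)$.
\end{lemma}

\begin{proof}
We show by induction that $x_n\neq0$ and that $g_n=(x_n-x_{n-1})/x_n$ satisfies
\begin{equation}\label{inv}
|g_n|\le1,\qquad|\im g_n|\le9\phi,\qquad-120\phi^2\le\re g_n\le2^{1-n}+120\phi^2 .
\end{equation}
This holds for $g_1=1$. Assume it for $n$, and write
\[
r+is=(x_{n+1}-x_n)/x_n=b_ng_n-a_n\chi_n(1+\theta_ng_n).
\]
The number $\chi_n(1+\theta_ng_n)$ has modulus at most $2\phi$, and its real part has modulus at most $11\phi^2$. Thus $|s|\le7\phi$ and $-62\phi^2\le r\le2^{1-n}/3+62\phi^2$. In particular, $x_{n+1}\ne0$, and both $(1+r)^{-1}$ and $(1+r)^{-2}$ are at most $1.02$. Now
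\[
g_{n+1}=\frac{r+is}{1+r+is}=\frac{r(1+r)+s^2+is}{(1+r)^2+s^2}.
\]
Since $r\ge-\frac12$ and $1.02\,(62+49)<120$, this gives \eqref{inv} for $n+1$.

The same estimates yield
\[
1-62\phi^2\le\Big|\frac{x_{n+1}}{x_n}\Big|\le1+r+\frac{s^2}{2(1+r)}\le1+\frac{2^{1-n}}3+87\phi^2,
\qquad1-120\phi^2\le\Big|\frac{w_n}{x_n}\Big|\le2 .
\]
Therefore $(1-120\phi^2)^n\le|w_n/x_1|\le2\exp(\frac23+87n\phi^2)$, and the assertion follows.
\end{proof}

\section{The Algorithm and Its Complexity}\label{S:3}

We recall the first algorithm of \cite{UAA}, called IPCMAS1 there, with its hypotheses.

\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[\textup{(A1)}] $A$ is maximal monotone, $B$ is monotone and $L$-Lipschitz continuous, and $\Omega\neq\emptyset$.
\item[\textup{(A2)}] $\gamma\in(0,2)$, $\alpha>0$, $\beta\ge0$, $(1-\alpha)\beta+\alpha<\frac13$, and $0\le\theta_n\le\theta_{n+1}\le1$.
\end{itemize}
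\end{assumption}

\begin{algo}\label{alg}
Given $x_0,x_1\in\mathscr H$, perform the following steps for $n=1,2,\dots$
\begin{description}
\item[Step 1.] Put $v_n=x_n-x_{n-1}$, $z_n=x_n+\beta v_n$ and $w_n=x_n+\theta_nv_n$.
\item[Step 2.] Compute $y_n,d_n,\eta_n,u_n$ from \eqref{pc}. Stop if $y_n=w_n$.
\item[Step 3.] Put $x_{n+1}=(1-\alpha)z_n+\alpha u_n$, and compute $\lambda_{n+1}$ from \eqref{rule}.
\end{description}
\end{algo}

\begin{definition}
For fixed parameters, $\mathcal N(L,\varepsilon)$ is the supremum of the number of iterations that precede the first one with $\|w_n-y_n\|<\varepsilon$. The supremum is taken over all $\mathscr H,A,B$ satisfying \textup{(A1)} and all $x_0=x_1$ with $\operatorname{dist}(x_1,\Omega)\le1$.
\end{definition}

We always assume $L\lambda_1\ge\mu$. Induction on \eqref{rule} and the definition of $y_n$ then give
\begin{equation}\label{basic}
\mu/L\le\lambda_n\le\Lambda,\qquad d_n\in\lambda_n(A+B)(y_n).
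\end{equation}
Put $s_n=-\eta_nd_n$. This is the orthogonal projection of $y_n-w_n$ onto $\R d_n$.

\begin{remark}\label{rem:general}
Our construction applies to the wider scheme
\begin{equation}\label{general}
w_n=x_n+\theta_nv_n,\qquad x_{n+1}=(1-t_n)x_n+b_nv_n+a_ns_n,
\end{equation}
with $s_n$ and $\lambda_n$ as above. Here $\theta_n,b_n,t_n\in[0,1]$, $t_n\le\frac13$ for $n\ge2$, and $a_n\in[a,2]$ for a fixed $a>0$. The coefficients may depend on the run. We call a run \emph{unanchored} if $t_n=0$ and $b_n\le\frac13$ for all $n$.

Algorithm~\ref{alg} is unanchored, with $b_n=(1-\alpha)\beta+\alpha\theta_n$ and $a_n=\alpha\gamma$. So is the method without inertia, in which $w_n=x_n$ and $x_{n+1}=u_n$. The Halpern-type algorithm DIPCM of \cite{UAA}, with anchor weights $t_n=1/(n+1)$, also has the form \eqref{general}.
\end{remark}

\subsection{Upper Bound}

The descent inequality in \cite[Lemma 8]{UAA} needs $\eta_n\ge0$. This holds for all large $n$, but it can fail early in the run. We use the energy of that lemma, with one coefficient changed, and account separately for the iterations with $\eta_n<0$.

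\begin{theorem}\label{th:upper}
Let Assumption~\ref{ass} hold, and let $L\lambda_1\ge\mu$ and $\varepsilon>0$. Then
\begin{equation}\label{upper}
\mathcal N(L,\varepsilon)\le\frac{\exp(2E_+(16L))}{\alpha\gamma(2-\gamma)(1-\mu)\,\varepsilon^2}+I(L),
\qquad I(L)=\frac{2}{\log(1/\mu)}\sum_{n\ge0}\log\Big(1+\frac{L\xi_n}{\mu}\Big).
\end{equation}
If $\eta_n$ is replaced by $\max\{\eta_n,0\}$ in Algorithm~\ref{alg}, then \eqref{upper} holds with $1$ in place of $\exp(2E_+(16L))$.
\end{theorem}

\begin{proof}
Translate so that $0\in\Omega$ and $\|x_1\|\le1$. Put $b_n=(1-\alpha)\beta+\alpha\theta_n$, $\bar b=(1-\alpha)\beta+\alpha<\frac13$ and
\[
\Delta_n=\|x_n\|^2-b_n\|x_{n-1}\|^2+\tfrac23\|v_n\|^2,\qquad R_n^2=\|x_n\|^2+\|v_n\|^2 .
\]
Since $\|x_{n-1}\|^2\le\frac52\|x_n\|^2+\frac53\|v_n\|^2$, we have $R_n^2/9\le\Delta_n\le R_n^2$. Also $\Delta_1\le1$.

\medskip\noindent\textbf{Claim 1.} If $\eta_n\ge0$, then $\Delta_{n+1}\le\Delta_n-\alpha\gamma(2-\gamma)\|s_n\|^2$.

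Monotonicity and \eqref{basic} give $\ip{y_n}{d_n}\ge0$. Hence $\eta_n\ip{w_n}{d_n}\ge\|s_n\|^2$, and so $\|u_n\|^2\le\|w_n\|^2-\gamma(2-\gamma)\|s_n\|^2$. We insert this into
\[
\|x_{n+1}\|^2=(1-\alpha)\|z_n\|^2+\alpha\|u_n\|^2-\tfrac{1-\alpha}{\alpha}\|v_{n+1}-\beta v_n\|^2,
\]
and use $\alpha\le1$ together with
\begin{align*}
\|x_n+\tau v_n\|^2&=(1+\tau)\|x_n\|^2-\tau\|x_{n-1}\|^2+\tau(1+\tau)\|v_n\|^2,\\
\|v_{n+1}-\beta v_n\|^2&\ge(1-\beta)\|v_{n+1}\|^2-\beta(1-\beta)\|v_n\|^2 .
\end{align*}
The result is
\[
\|x_{n+1}\|^2\le(1+b_n)\|x_n\|^2-b_n\|x_{n-1}\|^2+2\bar b\|v_n\|^2-(1-\bar b)\|v_{n+1}\|^2-\alpha\gamma(2-\gamma)\|s_n\|^2 .
\]
The claim follows because $2\bar b\le\frac23\le1-\bar b$ and $b_n\le b_{n+1}$.

\medskip\noindent\textbf{Claim 2.} If $\eta_n<0$, then $L\lambda_n>1$, $\lambda_{n+1}\le\mu\lambda_n$ and $\Delta_{n+1}\le(16L\lambda_n)^2\Delta_n$.

In this case $\lambda_n\|B(w_n)-B(y_n)\|>\|w_n-y_n\|$, which gives the first two assertions. The resolvent is nonexpansive, so $\|y_n\|\le(1+L\lambda_n)\|w_n\|$. Thus $\|s_n\|\le\|w_n-y_n\|\le3\sqrt2\,L\lambda_nR_n$. Since $\alpha\gamma<\frac23$, we get $\|v_{n+1}\|\le3.2\,L\lambda_nR_n$ and $\|x_{n+1}\|\le4.2\,L\lambda_nR_n$. Finally, $9(3.2^2+4.2^2)<16^2$.

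\medskip
Let $K=\{n:\eta_n<0\}$. The quantity $\Delta_n+\alpha\gamma(2-\gamma)\sum_{k<n,\,k\notin K}\|s_k\|^2$ does not increase when $n\notin K$, and it grows by a factor at most $(16L\lambda_n)^2$ when $n\in K$. By Lemma~\ref{lem:budget},
\begin{equation}\label{sum}
\alpha\gamma(2-\gamma)\sum_{n\notin K}\|s_n\|^2\le\prod_{n\in K}(16L\lambda_n)^2\le\exp(2E_+(16L)).
\end{equation}

Call $n$ \emph{regular} if $\lambda_n\|B(w_n)-B(y_n)\|\le\sqrt\mu\,\|w_n-y_n\|$. Then $n\notin K$, and the distance from $w_n-y_n$ to $\R d_n$ is at most $\sqrt\mu\,\|w_n-y_n\|$. Hence $\|s_n\|^2\ge(1-\mu)\|w_n-y_n\|^2$. By \eqref{sum}, the first term of \eqref{upper} bounds the number of regular $n$ with $\|w_n-y_n\|\ge\varepsilon$.

If $n$ is not regular, then $\lambda_{n+1}\le\sqrt\mu\,\lambda_n$. For every $n$ we have $\lambda_n\ge\mu/L$, and therefore $\lambda_{n+1}\le(1+L\xi_n/\mu)\lambda_n$. Taking logarithms and using $\lambda_1\le\xi_0$ shows that at most $I(L)$ indices are not regular. This proves \eqref{upper}.

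In the modified algorithm, an iteration with a negative coefficient has $u_n=w_n$ and $s_n=0$. Claim 1 then holds for all $n$, so the right side of \eqref{sum} can be replaced by $1$.
\end{proof}

\begin{remark}
By dominated convergence $I(L)=o(L)$, so the modified algorithm needs $O(\varepsilon^{-2})+o(L)$ iterations. The modification is a familiar one. It projects onto the half-space $\{x:\ip{x-y_n}{d_n}\le0\}$, which contains $\Omega$, instead of its boundary; compare \cite{SS}. We show next that the exponential factor cannot be removed for the unmodified algorithm.
\end{remark}

\subsection{Long Excursions in the Plane}

In this subsection $\mathscr H=\R^2$ and $A=0$, so that $y_n=w_n-\lambda_nB(w_n)$ and $d_n=\lambda_nB(y_n)$.

The construction proceeds in stages. In each stage, a steep piece at $w_n$ sends $y_n$ far away. The piece at $y_n$ is much less steep, so the rule \eqref{rule} observes a slope only slightly above $1/\lambda_n$. The vector $s_n$ depends only on the direction of $B(y_n)$. We choose this direction so that the next iterate leaves the convex hull of the earlier points, where a still steeper piece can be placed. When the stepsize has fallen far below $\xi_n$, we insert one iteration with $B(w_n)=B(y_n)$ to restore it.

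Let $e_j=(1,0)$ for odd $j$ and $e_j=(0,1)$ for even $j$. Put $q_j=2e_{j+1}-e_j$ and $\one=(1,1)$. Then
\[
\|q_j\|=\sqrt5,\qquad\ip{q_j}{e_j}=-1,\qquad\ip{q_j}{e_{j+1}}=2,\qquad\ip{q_j}{\one}=\ip{e_j}{\one}=1 .
\]
Fix $0<c\le\min\{a,\mu\}/200$, and let
\[
\rho=\frac{\mu}{\|e_j-c^2q_j\|}=\frac{\mu}{\sqrt{(1+c^2)^2+4c^4}}\in(\mu/2,\mu).
\]
Stage $j$ has an iteration index $n_j$, a stepsize $\ell_j$, a slope $G_j$ and a length $Y_j=\ell_jG_j$. We start with $Y_0=1$, $n_1=1$, $\ell_1=\lambda_1$ and $G_1=cL$, and continue by
\begin{equation}\label{stages}
(n_{j+1},\ell_{j+1},G_{j+1})=
\begin{cases}
(n_j+1,\ \rho\ell_j,\ cLY_j)&\text{if }\xi_{n_j+1}<c^{-6}\ell_j,\\
(n_j+2,\ \rho\ell_j+\xi_{n_j+1},\ cG_j)&\text{otherwise.}
\end{cases}
\end{equation}
Stage $j+1$ is called \emph{direct} in the first case and \emph{delayed} in the second. Stage 1 is direct. The numbers $n_j$ and $\ell_j$ do not depend on $L$, and $\ell_j\to0$. For $L\lambda_1\ge c^{-6}$, let $m$ be the largest integer such that $L\ell_j\ge c^{-6}$ for all $j\le m$.

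Delayed stages are far apart. If stages $j$ and $j+i$ are delayed, with $i\ge1$, then
\[
\ell_j\ge\xi_{n_j-1}\ge\xi_{n_{j+i}-1}\ge c^{-6}\ell_{j+i-1}\ge c^{-6}\rho^{i-1}\ell_j .
\]
Therefore
\begin{equation}\label{spacing}
i\ge1+D,\qquad D=6\log(1/c)/\log(1/\rho).
\end{equation}

For $j\le m$, a direct stage has $Y_j/Y_{j-1}=cL\ell_j$ and, if $j\ge2$, $G_j/G_{j-1}=cL\ell_{j-1}\ge c^{-5}$. A delayed stage has $Y_j/Y_{j-1}=c\ell_j/\ell_{j-1}$ and $G_j/G_{j-1}=c$. No two delayed stages are consecutive. Hence, for $j\le m$ and whenever the terms are defined,
\begin{equation}\label{scales}
Y_{j-1}\le c^5Y_j,\qquad G_j\le cLY_{j-1},\qquad G_{j-1}\le G_j/c,\qquad G_k\le c^3G_j\quad(k\le j-2).
\end{equation}

\begin{lemma}\label{lem:growth}
Let $\delta\in(0,1)$. If $c$ is small enough, there is $c_0>0$, independent of $L$, such that $\log Y_m\ge(1-\delta/2)E_-(c_0L)$ for all large $L$.
\end{lemma}

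\begin{proof}
Choose $\vartheta\in(0,1)$ with $\vartheta^2>1-\delta/2$. Take $c$ so small that $\rho^\vartheta>\mu$ and $2/D\le1-\vartheta$. Define $\hat\lambda_k$ for all $k\ge1$ by $\hat\lambda_{n_j}=\ell_j$ and $\hat\lambda_{n_j+1}=\rho\ell_j$. Then $\hat\lambda_{k+1}\ge\rho\hat\lambda_k$.

There is a constant $C$ with $\xi_k\le C\hat\lambda_{k+1}$ for all $k\ge0$. Indeed, each $k\ge2$ falls under one of three cases:
\begin{itemize}
\item $k=n_j$ with $j$ direct, and then $\xi_k<c^{-6}\rho^{-2}\hat\lambda_{k+1}$;
\item $k=n_j-1$ with $j$ delayed, and then $\xi_k\le\hat\lambda_{k+1}$;
\item $k=n_j$ with $j$ delayed, and then $\xi_k\le\xi_{k-1}\le\hat\lambda_{k+1}/\rho$.
\end{itemize}
Let $1\le k\le\vartheta n$ and $0\le i<n$. If $i<k$, then $\xi_i\le C\rho^{-(k-i)}\hat\lambda_k$ and $k-i\le\vartheta(n-i)$. If $i\ge k$, then $\xi_i\le\xi_{k-1}\le C\hat\lambda_k$. In both cases $\xi_i\mu^{n-i}\le C(\mu\rho^{-\vartheta})^{n-i}\hat\lambda_k$. Summing over $i$, we find a constant $C'$ such that
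\begin{equation}\label{compare}
\sigma_n\le C'\hat\lambda_k\qquad(1\le k\le\vartheta n).
\end{equation}

Put $c_0=c^6/C'$. For $t>0$, let $\nu(t)$ be the number of $n$ with $\log(c_0L\sigma_n)>t$. Since $\{\sigma_n\}$ is nonincreasing, \eqref{compare} gives $L\hat\lambda_k>c^{-6}e^t$ for all $k\le\vartheta\nu(t)$. Thus every direct stage with $n_j\le\vartheta\nu(t)$ satisfies $j\le m$ and $\log(Y_j/Y_{j-1})>t$.

A delayed stage occupies two iteration indices. By \eqref{spacing}, at least $\vartheta k-2$ of the first $k$ indices therefore belong to direct stages. It follows that
\begin{align*}
\log Y_m&=\int_0^\infty\big|\{j\le m:\log(Y_j/Y_{j-1})>t\}\big|\,dt\\
&\ge\int_0^{\log^+(c_0L\sigma_1)}\big(\vartheta^2\nu(t)-3\big)\,dt
=\vartheta^2E_-(c_0L)-3\log^+(c_0L\sigma_1).
\end{align*}
Now apply \eqref{superlog}.
\end{proof}

For $1\le j\le m$, define the pieces
\[
H_j(p)=G_j\big(\ip{e_j}{p}-cY_{j-1}\big),\qquad S_j(p)=c^2G_j\big(\ip{q_j}{p}-cY_j\big),
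\]
and put $h_0=\max\{0,H_1,S_1,\dots,H_m,S_m\}$. Define also the sets
\[
U_j=\{Y_{j-1}(\tau q_{j-1}+r):a/15\le\tau\le2,\ \|r\|\le5c\},\qquad
V_j=\{Y_j(-e_j+r):\|r\|\le6c^5\}.
\]

\begin{lemma}\label{lem:cells}
Let $1\le j\le m$.
\begin{enumerate}
\item If $x\in U_j$ and $p=x-G_je_j/L$, then $h_0(p)=H_j(p)$.
\item If $x\in V_j$ and $p=x-c^2G_jq_j/L$, then $h_0(p)=S_j(p)$.
\end{enumerate}
In both cases $\|p\|\le2Y_m$ and $\ip{\one}{p}\le cY_m$.
\end{lemma}

\begin{proof}
We use \eqref{scales} throughout. Each piece is nonpositive at $0$, so its value at $p$ is at most $\|p\|$ times the norm of its gradient.

(i) Here $p=Y_{j-1}(\tau q_{j-1}+r)$ with $\|r\|\le6c$ and $\tau\ge13c$. Thus $\|p\|\le3\tau Y_{j-1}\le6c^5Y_j$, and
\[
H_j(p)\ge(2\tau-7c)G_jY_{j-1}\ge G_j\|p\|/3 .
\]
The pieces $S_k$ with $k\ge j$ and $H_k$ with $k>j$ are nonpositive at $p$, because $\sqrt5\|p\|\le cY_j$. So is $H_{j-1}$, because $\ip{e_{j-1}}{p}<0$. All remaining pieces have gradients of norm at most $\sqrt5cG_j\le G_j/3$.

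(ii) Here $p=Y_j(-e_j+r)$ with $\|r\|\le c^4$, since $G_j/L\le c^6Y_j$. Thus $S_j(p)\ge c^2G_jY_j/2$. The pieces $H_j$ and $S_{j-1}$ are negative at $p$. The inequality $\ip{e_{j\pm1}}{p}\le c^4Y_j$ gives $H_{j+1}(p)\le0$ and $H_{j-1}(p)\le c^3G_jY_j$. The other pieces with index above $j$ are nonpositive at $p$, because $\sqrt5\|p\|\le cY_{j+1}$. Those with index at most $j-2$ do not exceed $2c^3G_jY_j$.

The last assertion follows from the two descriptions of $p$.
\end{proof}

By Lemmas~\ref{lem:env} and~\ref{lem:cells}, the gradient $B$ of the Moreau envelope of $h_0$ satisfies
\begin{equation}\label{values}
B=G_je_j\ \text{ on }U_j,\qquad B=c^2G_jq_j\ \text{ on }V_j\qquad(1\le j\le m).
\end{equation}

\begin{lemma}\label{lem:run}
Let $A=0$, let $B$ satisfy \eqref{values}, and put $N=n_m+1$. Every run of \eqref{general} from $x_0=x_1=q_0/5$ has $\|w_n-y_n\|\ge1$ and $\|d_n\|\ge1$ for $n<N$. Moreover,
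\begin{gather*}
\lambda_N=\rho\ell_m,\qquad\|x_{N-1}\|\le Y_m,\qquad aY_m/3\le\|x_N\|\le Y_m,\\
w_N=Y_m(\tau q_m+r)\quad\text{with }a/5\le\tau\le4/5\text{ and }\|r\|\le c^4 .
\end{gather*}
\end{lemma}

\begin{proof}
We prove by induction on $j\le m$ that, for $n=n_j$,
\begin{equation}\label{ind}
\lambda_n=\ell_j,\qquad w_n\in U_j,\qquad\|x_n\|,\|x_{n-1}\|\le2Y_{j-1}.
\end{equation}
This is clear for $j=1$. Assume it for $j$. Then $\|w_n\|\le6c^5Y_j$, so $y_n=w_n-Y_je_j\in V_j$. Consequently,
\[
d_n=c^2Y_jq_j,\qquad\eta_n=-\frac1{5c^2},\qquad s_n=\frac{Y_j}5q_j,\qquad\lambda_{n+1}=\rho\ell_j .
\]
With $X=a_nY_jq_j/5$, the recursion \eqref{general} gives
\begin{equation}\label{after}
\|x_{n+1}-X\|\le6c^5Y_j,\qquad\|w_{n+1}-(1+\theta_{n+1})X\|\le14c^5Y_j\le c^4Y_j .
\end{equation}
For $j=m$, these estimates give the assertions about iteration $N$. For $j<m$, they show that $w_{n+1}\in U_{j+1}$, and they prove \eqref{ind} for $j+1$ if that stage is direct.

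Suppose that stage $j+1$ is delayed. Then $y_{n+1}=w_{n+1}-\rho cY_je_{j+1}$ also lies in $U_{j+1}$. Hence $B(w_{n+1})=B(y_{n+1})$, and
\[
\lambda_{n+2}=\rho\ell_j+\xi_{n+1}=\ell_{j+1},\qquad s_{n+1}=-d_{n+1}=-\rho cY_je_{j+1}.
\]
Put $b=b_{n+1}-t_{n+1}\in[-\frac13,1]$. From \eqref{general} and \eqref{after} we obtain
\[
\|x_{n+2}-(1+b)X\|\le(2c+c^4)Y_j,\qquad\|w_{n+2}-(1+b+\theta_{n+2}b)X\|\le5cY_j .
\]
Since $1+b+\theta_{n+2}b\in[\frac13,3]$ and $\|X\|\le2Y_j/\sqrt5$, this proves \eqref{ind} for $j+1$.

In the iterations just described, both residuals are at least $c^2Y_j\ge1$.
\end{proof}

\begin{remark}\label{rem:others}
Lemmas~\ref{lem:growth} and~\ref{lem:run} show that the iterates move to a distance at least $\frac a3\exp((1-\delta/2)E_-(c_0L))$ from the solution $0$. This applies to DIPCM with anchor weights $1/(n+1)$, for which $0$ is the intended limit.

It also applies, up to a factor $2$, to $A=\nu I$ with $\beta=\theta_n=0$, if $\nu>0$ is small enough in terms of $L$. Indeed, $x_N$ is continuous in $\nu$ at $\nu=0$, because $d_n\ne0$ and $w_n\ne y_n$ for $n<N$. Thus the prefactor in the $R$-linear rate of \cite[Theorem 12]{UAA} is not bounded by a polynomial in $L$ times the initial distance. In particular, the last display of that proof, whose prefactor is the initial error, does not hold as written.
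\end{remark}

\subsection{Lower Bound}

A long excursion does not by itself force many iterations, because the return could be fast. We now add two pieces that send the iterates into a region where $A+B$ is small. Such a region exists because all the $H_j$ and $S_j$ decrease in the direction $-\one$.

\begin{theorem}\label{th:lower}
Let $\delta\in(0,1)$. There are $c_0,L_0>0$, depending only on $\delta,a,\mu,\lambda_1$ and $\{\xi_n\}$, such that the following hold for all $L\ge L_0$ and $\varepsilon\in(0,1]$.
\begin{enumerate}
\item There are a skew-symmetric linear map $A$ on $\R^4$, a convex function on $\R^4$ with $L$-Lipschitz gradient $B$, and a point $x_0=x_1$ of norm at most $1$, such that $0\in\Omega$ and every unanchored run of \eqref{general} satisfies
\[
\min\{\|w_n-y_n\|,\|d_n\|\}\ge\varepsilon\qquad\text{for all }n\le\varepsilon^{-2}\exp\big(2(1-\delta)E_-(c_0L)\big).
\]
\item The same holds in $\R^2$ with $A=0$, for all $n\le\varepsilon^{-1}\exp\big((1-\delta)E_-(c_0L)\big)$.
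\end{enumerate}
In particular, both statements apply to Algorithm~\ref{alg} under \textup{(A2)}, with $a=\alpha\gamma$.
\end{theorem}

\begin{proof}
Take $c$ and $c_0$ from Lemma~\ref{lem:growth}. Put $N=n_m+1$, $G=cLY_m$ and $Y=\rho\ell_mG$. Then $Y\ge c^{-4}Y_m\ge c^{-9}$. By \eqref{scales}, all pieces of $h_0$ have gradients of norm at most $G_m/c\le c^4G$. All the $H_j$ and $S_j$ are negative on the set
\[
F=\{Y(-\tau\one+r):\tau\ge c,\ \|r\|\le c^2\}\subset\R^2 .
\]
In an unanchored run, unrolling \eqref{general} gives, for $n>N$,
\begin{equation}\label{unroll}
w_n=x_N+\pi_{N,n}b_Nv_N+\sum_{k=N}^{n-1}\pi_{k,n}a_ks_k,\qquad
\pi_{k,n}=\sum_{i=k+1}^n\prod_{l=k+1}^{i-1}b_l+\theta_n\prod_{l=k+1}^{n-1}b_l\in[1,2].
\end{equation}
When Lemma~\ref{lem:run} applies, the first two terms together have norm at most $3Y_m\le3c^4Y$.

\medskip
(i) Write the points of $\R^4$ as $(p,\zeta)\in\R^2\times\C$. Define
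\[
\omega=\frac{2\varepsilon L}{\mu cY},\qquad\phi=\Lambda\omega,\qquad
\zeta_*=\frac{-cY}{1+i\rho\ell_m\omega},\qquad\kappa=\frac{\omega|\zeta_*|}6 .
\]
Then $\kappa/L\le1/\mu$. By Lemma~\ref{lem:growth} and \eqref{superlog}, $\phi\le1/100$ for large $L$. Let $A(p,\zeta)=(0,i\omega\zeta)$, and let $B$ be the gradient of the Moreau envelope of $h(p,\zeta)=\max\{h_0(p),H(p,\zeta),S(p)\}$, where
\[
H(p,\zeta)=G\big(\ip{\one}{p}+c\re\zeta-cY_m\big),\qquad S(p)=\kappa\big(-\ip{\one}{p}-Y\big).
\]
Since $h\ge0=h(0)$, we have $0\in\Omega$. We start from $(q_0/5,0)$.

\medskip\noindent\textbf{Claim 1.} The iterations $n<N$ stay in $\R^2\times\{0\}$, and the conclusions of Lemma~\ref{lem:run} hold.

By the last assertion of Lemma~\ref{lem:cells}, $H$ and $S$ are nonpositive at all the shifted points $(p,0)$ considered there. Thus \eqref{values} remains valid on $\R^2\times\{0\}$. On this subspace $A$ vanishes and its resolvent is the identity.

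\medskip\noindent\textbf{Claim 2.} We have $s_N=\frac Y{19}\big(-\one,\ 6i\zeta_*/|\zeta_*|\big)$.

Consider the shifted point $w_N-cY_m(\one,c)$. By Lemma~\ref{lem:run}, its first component has norm at most $2Y_m$, and the value of $H$ there is at least $(a/5-4c)GY_m\ge cGY_m$. At the same point $h_0\le2c^4GY_m$ and $S\le0$. Hence $B(w_N)=G(\one,c)$, and
\[
y_N=w_N+(-Y\one,\zeta_*).
\]
The shifted point $y_N+(\kappa\one/L,0)$ has its first component in $F$, with $\tau=1$. There $h_0=0$, $H<0$ and $S>0$. Hence $B(y_N)=(-\kappa\one,0)$, and \eqref{basic} gives
\[
d_N=\lambda_N\kappa\big(-\one,\ 6i\zeta_*/|\zeta_*|\big).
\]
The vector in parentheses has squared norm $38$, and its inner product with $y_N-w_N$ is $2Y$. This proves the claim. Note also that $\|w_N-y_N\|\ge Y\ge\varepsilon$ and $\|d_N\|\ge\lambda_N\omega|\zeta_*|\ge\mu\omega cY/(2L)=\varepsilon$.

\medskip\noindent\textbf{Claim 3.} If $1\le n-N\le1/(240\phi^2)$, then $B(w_n)=B(y_n)=0$ and $\|d_n\|=\|w_n-y_n\|\ge\varepsilon$.

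Write $w_k=(p_k,\zeta_k)$, and assume the claim for $N<k<n$. For these $k$,
\[
s_k=y_k-w_k=(0,-\chi_k\zeta_k),\qquad\chi_k=\frac{i\lambda_k\omega}{1+i\lambda_k\omega},
\]
where $|\chi_k|\le\phi$ and $\re\chi_k=|\chi_k|^2$. By \eqref{unroll} and Claim 2, $p_n\in F$ with $a_N/19\le\tau\le4/19$. The complex component of $x_N$ is $0$, and that of $x_{N+1}$ has modulus $6a_NY/19$. Lemma~\ref{lem:rot} therefore gives
\[
cY\le3a_NY/19\le|\zeta_n|\le36\tau Y .
\]
It follows that $h_0(p_n)=0$ and
\[
H(w_n)\le GY(-2\tau+2c^2+36c\tau)<0,\qquad S(p_n)\le\kappa Y(8/19+2c^2-1)<0 .
\]
So the zero piece attains the maximum at $w_n$, and $B(w_n)=0$. Then $y_n=(p_n,\zeta_n/(1+i\lambda_n\omega))$, and the same estimates give $B(y_n)=0$. Finally,
\[
\|d_n\|=\|w_n-y_n\|=|\chi_n||\zeta_n|\ge\frac{\mu\omega}{2L}\,cY=\varepsilon .
\]

By the three claims, both residuals are at least $\varepsilon$ for all
\[
n\le\frac1{240\phi^2}=\frac{\mu^2c^2}{960\Lambda^2}\cdot\frac{Y^2}{L^2\varepsilon^2}.
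\]
Since $Y\ge Y_m$, assertion (i) follows from Lemma~\ref{lem:growth} and \eqref{superlog}.

\medskip
(ii) In $\R^2$, take $A=0$ and $\kappa=\varepsilon L/\mu$. Let $B$ be the gradient of the Moreau envelope of $\max\{h_0,H,S\}$, where now
\[
H(p)=G\big(\ip{\one}{p}-cY_m\big),\qquad S(p)=\kappa\big(-\ip{\one}{p}-cY\big).
\]
As in part (i), we have $0\in\Omega$, Lemma~\ref{lem:run} applies, and $B(w_N)=G\one$. On $F$, the only positive piece is $S$. Since $\kappa/L\le1/\mu$, we get $B=-\kappa\one$ on
\[
F'=\{Y(-\tau\one+r):\tau\ge c,\ \|r\|\le c^2/2\}.
\]
The point $y_N=w_N-Y\one$ lies in $F'$. Thus $d_N=-\lambda_N\kappa\one$ and $s_N=-Y\one$, and both residuals at iteration $N$ are at least $\varepsilon$.

Whenever $w_k,y_k\in F'$, we have $s_k=y_k-w_k=-d_k=\lambda_k\kappa\one$. The norm of this vector lies in $[\varepsilon,2\Lambda\kappa]$. By \eqref{unroll} and induction, $w_n$ and $y_n$ lie within $3c^4Y+8\Lambda\kappa(n-N)$ of $-\pi_{N,n}a_NY\one$, and hence in $F'$, as long as
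\[
1\le n-N\le\frac{c^2Y}{32\Lambda\kappa}=\frac{\mu c^2}{32\Lambda}\cdot\frac{Y}{L\varepsilon}.
\]
Lemma~\ref{lem:growth} and \eqref{superlog} complete the proof.
\end{proof}

\begin{remark}
The lower bounds also hold for the operator residual. In both examples $A$ is single-valued, and \eqref{basic} gives $\|(A+B)(y_n)\|\ge\varepsilon/\Lambda$ throughout the stated ranges of $n$.
\end{remark}

\section{Examples}\label{S:4}

We now evaluate the bounds. Since $\xi_n\le\sigma_{n+1}$, the term $I(L)$ in \eqref{upper} is $O(E_+(L))$. For every $\delta\in(0,1)$, Theorems~\ref{th:upper} and~\ref{th:lower} therefore give
\begin{equation}\label{twosided}
2(1-\delta)E_-(c_0L)-O(1)\le\log\big(\varepsilon^2\mathcal N(L,\varepsilon)\big)\le2E_+(16L)+O(1)
\end{equation}
for large $L$, uniformly in $\varepsilon\in(0,1]$.

\begin{corollary}\label{cor}
Fix $\mu$, $\lambda_1$, parameters satisfying \textup{(A2)}, and $\bar\xi>0$. As $L\to\infty$, uniformly in $\varepsilon\in(0,1]$,
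\[
\log\big(\varepsilon^2\mathcal N(L,\varepsilon)\big)=
\begin{cases}
(1+o(1))\dfrac{\log^2L}{\log(1/\mu)}&\text{if }\xi_n\equiv0,\\[3mm]
(1+o(1))\dfrac{\log^2L}{\log(1/\max\{\mu,r\})}&\text{if }\xi_n=\bar\xi r^n,\ 0<r<1,\\[3mm]
(1+o(1))\dfrac{2s}{s+1}(\log L)^{1+1/s}&\text{if }\xi_n=\bar\xi e^{-n^s},\ 0<s<1,\\[3mm]
\Theta(L^{1/p})&\text{if }\xi_n=\bar\xi(n+1)^{-p},\ p>1.
\end{cases}
\]
\end{corollary}

\begin{proof}
In the last two cases $\xi_{n+1}/\xi_n\to1$, so the recursion for $\sigma_n$ gives $\sigma_n\sim\xi_n/(1-\mu)$. Together with Definition~\ref{def:E}, this shows that $-\log\sigma_n\sim kn^s$ in the first three cases. The pairs $(k,s)$ are, respectively, $(\log(1/\mu),1)$, $(\log(1/\max\{\mu,r\}),1)$ and $(1,s)$. Comparison with an integral yields
\[
E_-(L)\sim\frac{s}{s+1}k^{-1/s}(\log L)^{1+1/s},\qquad
0\le E_+(L)-E_-(L)\le\sum_n\min\{1,L\sigma_n\}=O\big((\log L)^{1/s}\big).
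\]
Multiplying $L$ by a constant does not change these asymptotics. We insert them into \eqref{twosided} and let $\delta\to0$.

In the last case, $\sigma_n$ is of order $n^{-p}$. The integrals $\int_0^\infty\log^+(t^{-p})\,dt$ and $\int_0^\infty\log(1+t^{-p})\,dt$ are finite and positive, so $E_-(L)$ and $E_+(L)$ are both of order $L^{1/p}$.
\end{proof}

For instance, $\mu=\frac12$ and $\xi_n\equiv0$ give $\mathcal N=\varepsilon^{-2}L^{(1+o(1))\log_2L}$. The choice $\xi_n=100/(n+1)^{1.1}$ of \cite{UAA}, with any fixed $\lambda_1$, gives $\mathcal N=\varepsilon^{-2}\exp(\Theta(L^{10/11}))$.

\begin{remark}
No summable choice of increments gives a polynomial bound, even if $\{\xi_n\}$ is not monotone. To see this, build the stages \eqref{stages} as if all increments were zero. Every stage is then direct, and the increments do not affect the iterations $n<N$. In the rest of the proof of Theorem~\ref{th:lower}, they enter only through $\Lambda$. Thus the first line of Corollary~\ref{cor} is a lower bound for every nonnegative summable sequence.
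\end{remark}

\section{Conclusion}\label{S:5}

The estimate \eqref{theirs} can be made uniform over all monotone $L$-Lipschitz problems, but only with a constant that is superpolynomial in $L$. Changing the inertial parameters within their admissible range does not remove this factor. Discarding negative contraction coefficients does.

We found the leading term of the logarithm of the factor for zero, geometric and stretched exponential increments. For increments $(n+1)^{-p}$ we found only its order. For increments that are barely summable, our bounds do not match: if $\xi_n$ is of order $1/(n\log^2n)$, then \eqref{twosided} places the logarithm between the orders $L/\log^2L$ and $L/\log L$. For the anchored and strongly monotone variants, we proved long excursions but no sharp iteration count. It also remains to find the corresponding exponents for Tseng's method with the rule \eqref{rule}.

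\end{document}
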